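\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6.2in,9in}]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\TV}[1]{\left\|#1\right\|_{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sN}{\mathcal{N}}

\title{Gibbs sampling with data doubling: linear cost for hierarchical models with arbitrary likelihood, at almost every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The available general guarantees of linear cost for Gibbs samplers on hierarchical models need identifiable hyperparameters and an initialisation close to the posterior. We show that both requirements can be dropped if the sampler receives the data in batches of doubling size. We consider $J$ i.i.d.\ groups, a hyperparameter of fixed dimension with a positive, locally Lipschitz prior density, and a complete-data model that is regular, analytic and identifiable, such as a regular exponential family. The likelihood is arbitrary. For Lebesgue-almost every data-generating hyperparameter, every starting point and every $\epsilon>0$, the sampler comes within expected total variation distance $\epsilon$ of the joint posterior after $\sO(J)$ exact conditional updates, with a non-explicit constant. This covers finite mixtures with label switching, factor analysis and partially identified random effects models. In such models we prove that the standard sampler needs at least order $J^2/\log J$ updates from a worst-case warm start. The main tool is a non-asymptotic inequality for general latent variable models. It also shows that posterior contraction at the complete-data rate suffices for dimension-free mixing from warm starts.
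\end{abstract}

\section{Introduction}

The usual way to fit a Bayesian model with latent variables is to alternate between imputing them and redrawing the parameters. One iteration of this Gibbs sampler takes one pass over the data. If a bounded number of iterations is enough, a posterior draw costs no more than a constant times the cost of reading the data. Recent theory proves this for well-behaved hierarchical models, provided the chain starts near its target. Many models in daily use are not well behaved: their likelihoods have local maxima, symmetries, or directions about which the data say nothing. We ask whether Gibbs updates can achieve linear cost in these models too, and from an arbitrary start.

\subsection{Hierarchical models}

We study models of the form
\begin{equation}\label{eq:model}
Y_j\mid X_j\sim f(\cdot\mid X_j),\qquad X_j\mid\psi\overset{\text{iid}}{\sim}p_\psi,\qquad \psi\sim\Pi,\qquad j=1,\dots,J,
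\end{equation}
where only $Y_{1:J}$ is observed, $\psi$ ranges over an open set $\Psi\subset\R^D$, and $J$ grows while $D$ stays fixed. In a classical two-level model $X_j$ is the local parameter $\theta_j$ of group $j$. Unknown parameters in the likelihood are covered by taking $X_j=(\theta_j,Y_j)$ and letting $f$ discard $\theta_j$. We therefore call $X_j$ the complete data.

Let $\pi_J$ be the posterior of $(\psi,X_{1:J})$ given $Y_{1:J}$. The Gibbs kernel $P_J$ draws each $X_j$ given $(\psi,Y_j)$, which we count as $J$ \emph{local updates}, and then draws $\psi$ given $X_{1:J}$.

Ascolani and Zanella \cite{AZ} proved that the warm-start mixing times of $P_J$ stay bounded when $p_\psi$ is an exponential family and the likelihood satisfies six conditions, labelled (B1)--(B6) there. Their result has two limitations. First, the feasible start they propose is a ball of radius of order $J^{-1/2}$ around the global maximiser of the marginal likelihood, so a possibly non-convex problem must be solved before sampling begins. Second, $\psi$ must be identifiable from the observed data. Their simulations show diverging autocorrelation times when it is not, and they leave mixture models as an open problem.

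We remove both limitations by changing only the number of groups that the sampler sees at each iteration. Given positive integers $J_0\le J$, $t_0$ and $T$, let $K$ be the first $k\ge0$ with $2^kJ_0\ge J$, and set
\begin{equation}\label{eq:schedule}
J_k=\min\{2^kJ_0,J\},\qquad t_k=\left\lfloor\min\left\{J_k^{1/4},\,T\sqrt{J/J_k}\right\}\right\rfloor,\qquad k=1,\dots,K.
\end{equation}
The \emph{doubling Gibbs sampler} starts from any $\psi^{(0)}\in\Psi$. For $k=0,\dots,K$ it runs $t_k$ iterations of $P_{J_k}$ on the first $J_k$ groups, passing the current value of $\psi$ from one stage to the next. It is a single chain, with no weights or resampling, and it performs at most $t_0J_0+5TJ$ local updates.

Our main result, Theorem \ref{thm:main}, assumes regularity of the hyperprior $\Pi$ and of the complete-data family $p_\psi$, and \emph{nothing} about $f$. It states that, for almost every data-generating value $\psi^*$ and every $\epsilon>0$, there are $J_0$, $t_0$ and $T$, not depending on $J$, for which the output is within expected total variation distance $\epsilon$ of $\pi_J$. The output thus gives approximately the correct mass to each mode and has approximately the correct law along unidentified directions. This happens even when the last kernel $P_J$ is far from mixing in the time allotted to it (Proposition \ref{prop:dichotomy}).

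\subsection{Related literature}

The closest work is \cite{AZ}, together with its extension to Metropolis-within-Gibbs schemes in \cite{ARZ}. Both rely on asymptotic normality of the posterior and on warm or specially constructed starts. Kamatani \cite{K14} used posterior asymptotics earlier, for chains started in stationarity. Drift and minorization arguments \cite{R95} give explicit bounds for specific conjugate models \cite{JH22,YR23}. Our constants are not explicit, so those results are not superseded. The difficulty of sampling mixture posteriors is well documented \cite{CHR00}. Rigorous results include polynomial mixing for a power posterior of a symmetric two-component Gaussian mixture \cite{Mou}, and scaling limits under an uninformative likelihood \cite{AMZ}.

Adding data gradually is an established idea. It underlies Chopin's sequential Monte Carlo sampler \cite{C02}, sequential MCMC \cite{YD13} and subsample annealing \cite{OGJ14}. The last of these is the nearest to our algorithm, and its authors show a speed-up on toy models. For log-concave targets, online sampling is analysed in \cite{LMV19}. Bounds for sequential Monte Carlo on multimodal targets \cite{PJT19,MS24} assume mixing within modes and correct the masses of the modes by resampling. Our contribution is to prove, for the whole class \eqref{eq:model}, that the required local mixing always takes place and that no correction is needed. We are not aware of an earlier linear-cost guarantee that allows an arbitrary likelihood.

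Several ingredients are classical. Separating identified from unidentified coordinates is the transparent parametrisation of the literature on partial identification \cite{G15}. The martingale argument goes back to Doob \cite{D49}, and the testing argument to Schwartz and Le Cam, see \cite[Chapter 10]{V98}. Lemma \ref{lem:key} is a form of weak Poincar\'e inequality. See \cite{ALPW22,GRW26} for the use of such inequalities in MCMC, including comparisons between exact and inexact updates.

\subsection{Sketch of the main arguments and structure of the paper}

The proof has three parts. First, a function that is almost invariant under a Gibbs kernel is almost constant on any set of parameters that the complete data cannot tell apart. Section \ref{sec:general} makes this quantitative for general latent variable models, with constants that do not involve the likelihood.

Second, near almost every point of $\Psi$ there are coordinates $(\varphi,\lambda)$ such that the data determine $\varphi$ at rate $J^{-1/2}$ and carry no further information on $\lambda$. Doubling the data moves $\varphi$ by about the size of one Gibbs step and barely changes the law of $\lambda$. The sampler is slow in $\lambda$, but there is nothing to correct in that direction. As a result, $t$ iterations leave an error of order $t^{-c}$, and these errors are summable along \eqref{eq:schedule}.

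Third, the posterior masses of the coordinate patches are martingales in $J$ under the prior predictive law. They are therefore nearly settled after a bounded number of groups, when the chain can still be run to convergence at bounded cost.

Section \ref{sec:hier} develops the last two parts and states the main theorem. Section \ref{sec:examples} gives examples and Section \ref{sec:future} lists open questions. All proofs are in the Appendix.

\section{Gibbs samplers and complete-data divergences}\label{sec:general}

In this section there are no groups, and no independence or smoothness is assumed.

\subsection{Setup and notation}

Let $\psi\sim\Pi$, $X\mid\psi\sim p_\psi$ and $Y\mid X\sim f(\cdot\mid X)$ take values in standard Borel spaces. Here $p_\psi(x)$ is a strictly positive, jointly measurable density with respect to a $\sigma$-finite measure $\dd x$, and $f$ is any Markov kernel. The laws $Q_\psi$ of $Y$ given $\psi$ are mutually equivalent. We denote one of them by $\dd y$ and disintegrate $\dd x\,f(\dd y\mid x)=\kappa(\dd x\mid y)\,\dd y$. Then $Q_\psi$ has density $g_\psi(y)=\int p_\psi(x)\kappa(\dd x\mid y)$, and the posterior is
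\[
\pi(\dd\psi,\dd x)\propto\Pi(\dd\psi)\,p_\psi(x)\,\kappa(\dd x\mid Y).
\]
We use the same symbol for a joint law and its marginals. The conditional law of $\psi$ given $x$ is the complete-data posterior $\Pi(\dd\psi\mid x)\propto p_\psi(x)\Pi(\dd\psi)$.

If $\Pi(B)>0$, then $\Pi^B$ and $\pi^B$ denote $\Pi$ and $\pi$ conditioned on $\psi\in B$, and we put $p_B=\int p_\psi\,\Pi^B(\dd\psi)$ and $g_B=\int g_\psi\,\Pi^B(\dd\psi)$. Note that $\pi^B$ is the posterior under the prior $\Pi^B$.

The data have law $Q_{\psi^*}$, and $\E$ denotes expectation over the data. We call $B$ \emph{compatible} if $\Pi(B)>0$ and $Q_\psi=Q_{\psi^*}$ for some $\psi\in B$. The size of $B$ is measured by its complete-data R\'enyi diameter
\[
r(B)=\sup_{\psi,\psi'\in B}\log\int\frac{p_\psi(x)^2}{p_{\psi'}(x)}\,\dd x .
\]
For $J$ observations from a regular family, a ball of radius $R/\sqrt J$ has $r(B)=\sO(R^2)$.

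Finally, $\TV{\mu-\nu}=\sup_{0\le h\le1}\{\mu(h)-\nu(h)\}$. The set of $M$-warm starts is $\sN(\pi,M)=\{\mu:\mu\le M\pi\}$, where $\mu$ ranges over probability measures, and for a $\pi$-invariant kernel $P$ we write
\[
t_{mix}(\epsilon,M)=\inf\Big\{t\ge1:\sup_{\mu\in\sN(\pi,M)}\TV{\mu P^t-\pi}<\epsilon\Big\}.
\]

\subsection{An inequality that does not depend on the likelihood}

The next lemma says that if $F(\psi)$ and $u(x)$ are close under the joint posterior, then they are also close when $\psi$ and $x$ are drawn independently. It is important for later use that $\psi$ may be drawn from a posterior based on only part of the data.

\begin{lemma}\label{lem:key}
Let $B$ be compatible and $A>0$. Let $Y'$ be a measurable function of $Y$, and let $\nu$ be the posterior of $\psi$ given $Y'$ under the prior $\Pi^B$. There is a random variable $\Delta=\Delta(Y)\in[0,1]$ with $\E\Delta\le e^{r(B)}A^{-1/6}$ such that, almost surely, for all measurable $F$ and $u$ with values in $[0,1]$,
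\begin{equation}\label{eq:key}
\iint|F(\psi)-u(x)|\,\nu(\dd\psi)\,\pi^B(\dd x)\le\Delta+\left(A\int\{F(\psi)-u(x)\}^2\,\pi^B(\dd\psi,\dd x)\right)^{1/2}.
\end{equation}
\end{lemma}

\subsection{Implications for mixing times}

A first consequence concerns warm starts, and it allows an inexact update of the latent variables. Let $H_\psi$ be a Markov kernel that leaves $\pi(\dd x\mid\psi)$ invariant. Let $P$ first move $x$ with $H_\psi$ and then draw $\psi$ from $\Pi(\cdot\mid x)$. For $\tau\ge1$, consider the condition
\begin{equation}\label{eq:inner}
\mathrm{Var}_{\pi(\cdot\mid\psi)}(H_\psi u)\le(1-1/\tau)\,\mathrm{Var}_{\pi(\cdot\mid\psi)}(u)\qquad\text{for all bounded $u$ and all }\psi\in B.
\end{equation}
Thus $\tau$ is a relaxation time for the problem with known hyperparameter. The exact Gibbs sampler has $\tau=1$.

\begin{theorem}\label{thm:warm}
Let $B$ be compatible and suppose that \eqref{eq:inner} holds with probability at least $1-\beta$. Then, for all $M\ge1$ and $t\ge1$,
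\[
\E\sup_{\mu\in\sN(\pi,M)}\TV{\mu P^t-\pi}\le M\left\{\E\,\pi(B^c)+2e^{r(B)}(\tau/t)^{1/8}\right\}+\beta .
\]
\end{theorem}

\begin{corollary}\label{cor:warm}
Consider a sequence of models indexed by $n$ and numbers $\tau_n\ge1$. Suppose that for each $\delta>0$ there are compatible sets $B_n$ with $\limsup_n r(B_n)<\infty$ and $\limsup_n\E\,\pi_n(B_n^c)\le\delta$, on which \eqref{eq:inner} holds with $\tau=\tau_n$ with probability tending to one. Then $t^{(n)}_{mix}(\epsilon,M)=\sO_P(\tau_n)$ for every $\epsilon$ and $M$.
\end{corollary}

\begin{remark}
In words, hyperparameters that are learned at the complete-data rate cost only a constant factor. No sufficient statistic or limit law is involved, and both the latent variables and the observations may be dependent. In particular, the conclusion $t_{mix}=\sO_P(1)$ of \cite[Theorem 4.2]{AZ} follows from (B1)--(B3) alone, whenever the natural parameter is Lipschitz near $\psi^*$ and lies in the interior of its domain.
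\end{remark}

\section{Hierarchical models with arbitrary likelihood}\label{sec:hier}

We return to model \eqref{eq:model}. From now on $p_\psi>0$ and $Q_\psi$ refer to a single group, and $Y_1,Y_2,\dots$ are i.i.d.\ from $Q_{\psi^*}$. We write $p_\psi(b)$ and $Q_\psi(b)$ for the mean of a function $b$. The \emph{fibre} of $\psi^*$ is $\{\psi:Q_\psi=Q_{\psi^*}\}$. The kernel $P_J$ depends on the current state only through $\psi$, so $\mu P_J$ makes sense for any law $\mu$ with a $\psi$-marginal.

\subsection{Regularity assumptions and main result}

None of the following assumptions involves $f$.
\begin{enumerate}
\item[(C1)] $\Pi$ is a probability measure with a positive, locally Lipschitz density on the open set $\Psi\subset\R^D$.
\item[(C2)] Each point of $\Psi$ has a neighbourhood $V$ and a constant $L$ such that $\log\int p_\psi^2/p_{\psi'}\le L|\psi-\psi'|^2$ for all $\psi,\psi'\in V$.
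\item[(C3)] For each compact $\mathcal K\subset\Psi$ there are a bounded vector-valued function $b$ and $c>0$ such that $|p_\psi(b)-p_{\psi'}(b)|\ge c\min\{|\psi-\psi'|,1\}$ for all $\psi\in\mathcal K$ and $\psi'\in\Psi$.
\item[(C4)] The map $\psi\mapsto p_\psi(b)$ is real analytic for every bounded measurable $b$.
\end{enumerate}
Assumptions (C2) and (C3) say that $\psi$ would be learned at rate $J^{-1/2}$ if the $X_j$ were observed. Regular exponential families satisfy (C2)--(C4), see Proposition \ref{prop:expfam}.

By (C4), $\psi\mapsto Q_\psi(b)$ is analytic for every bounded $b$, whatever $f$ is. We may therefore define
\[
d(\psi)=\dim\operatorname{span}\{\nabla_\psi Q_\psi(b):b\text{ bounded and measurable}\}.
\]
If the observed model is differentiable in quadratic mean, $d(\psi)$ is the rank of its Fisher information.

Let $\mu_J$ be the law, given the data, of the final state $(\psi,X_{1:J})$ of the doubling Gibbs sampler.

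\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under (C1)--(C4), with any likelihood $f$. For Lebesgue-almost every $\psi^*\in\Psi$, every starting point $\psi^{(0)}\in\Psi$ and every $\epsilon\in(0,1)$, there are integers $J_0,t_0,T$ such that
\begin{equation}\label{eq:main}
\E\TV{\mu_J-\pi_J}\le\epsilon\qquad\text{for every }J\ge J_0 .
\end{equation}
The sampler performs at most $t_0J_0+5TJ$ local updates. Moreover:
\begin{enumerate}
\item[(a)] The conclusion holds for every $\psi^*$ at which $d(\psi^*)=D$ and the posterior of $\psi$ is consistent.
\item[(b)] In case (a), and for almost every $\psi^*$ with a finite fibre, one can take $T\le C\epsilon^{-C}$, where $C$ depends only on the model and on $\psi^*$.
\item[(c)] The integers $J_0,t_0,T$ can be chosen independently of $\psi^*$ so that \eqref{eq:main} holds on average over $\psi^*\sim\Pi$.
\end{enumerate}
\end{theorem}

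Conditions (B1)--(B3) of \cite{AZ} imply the hypothesis of (a). Under (C1)--(C4), part (a) therefore gives the linear cost of \cite[Theorem 6.1]{AZ} without access to the maximum likelihood estimator, and with no condition on local maxima of the likelihood.

\begin{remark}[Computational cost]
As in \cite{AZ}, conditional draws are exact, and the total cost is $\sO(J)$ when an iteration on $n$ groups costs $\sO(n)$. If each local update is only accurate to $\epsilon/(t_0J_0+5TJ)$ in total variation, then \eqref{eq:main} holds with $2\epsilon$. The theorem concerns the final state of a run. Further draws should come from further runs, since continuing the last stage need not explore the posterior.
\end{remark}

The next result shows that, without identifiability, linear cost cannot be guaranteed for the standard sampler even from warm starts.

\begin{proposition}\label{prop:dichotomy}
Assume (C1)--(C4) and let $t^{(J)}_{mix}$ be the mixing times of $P_J$. For almost every $\psi^*$:
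\begin{enumerate}
\item[(i)] if the posterior of $\psi$ is consistent at $\psi^*$, then $d(\psi^*)=D$ and $t^{(J)}_{mix}(\epsilon,M)=\sO_P(1)$ for all $\epsilon$ and $M$;
\item[(ii)] otherwise there are $\epsilon,M,c>0$ such that $t^{(J)}_{mix}(\epsilon,M)\ge cJ/\log J$ with probability tending to one.
\end{enumerate}
\end{proposition}

\subsection{Posterior convergence lemmas for Theorem \ref{thm:main}}

A \emph{chart} is an open set $U$ with compact closure in $\Psi$, together with a smooth diffeomorphism $\psi\mapsto(\varphi,\lambda)\in\R^d\times\R^{D-d}$ defined on a neighbourhood of $\bar U$, such that:
\begin{itemize}
\item $U$ is mapped onto an open box $I\times\Lambda$, and the inequality in (C2) holds on $U$;
\item $\varphi(\psi)=Q_\psi(b)$ for some bounded $\R^d$-valued function $b$;
\item on $U$, the law $Q_\psi$ depends on $\psi$ only through $\varphi$.
\end{itemize}
The cases $d=0$ and $d=D$ are allowed. The coordinate map is bi-Lipschitz on $\bar U$. By (C1), the density of $\Pi^U$ in these coordinates is Lipschitz and bounded away from zero and infinity. The same is then true of the conditional prior density $\rho(\lambda\mid\varphi)$. Since the marginal likelihood does not depend on $\lambda$,
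\begin{equation}\label{eq:transparent}
\pi_J^U(\dd\varphi,\dd\lambda)=\pi_J^U(\dd\varphi)\,\rho(\lambda\mid\varphi)\,\dd\lambda\qquad\text{for every }J.
\end{equation}
In a compatible chart, $\varphi^*\in I$ denotes the value of $\varphi$ at which $Q_\psi=Q_{\psi^*}$.

\begin{lemma}\label{lem:charts}
Assume (C1)--(C4).
\begin{enumerate}
\item[(i)] There are countably many disjoint charts $U_1,U_2,\dots$ that cover $\Psi$ up to a null set. Also, every point with $d(\psi)=D$ lies in some chart, not necessarily from this family.
\item[(ii)] For almost every $\psi^*$ there is a non-random probability measure $\pi_\infty$, carried by the fibre of $\psi^*$ and by $\bigcup_iU_i$, such that almost surely the posterior of $\psi$ converges weakly to $\pi_\infty$ and $\pi_J(U_i)\to\pi_\infty(U_i)$ for every $i$. If $\pi_\infty$ is a point mass, it is $\delta_{\psi^*}$.
\end{enumerate}
\end{lemma}

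The second lemma controls the identified coordinates and the length of a Gibbs step. From here on, $C$ and $c$ are positive constants that may depend on the model, on $\psi^*$ and on the fixed sets in each statement, and may change from line to line.

\begin{lemma}\label{lem:contraction}
Assume (C1)--(C4).
\begin{enumerate}
\item[(i)] If $U$ is a compatible chart, then $\E\,\pi_J^U(|\varphi-\varphi^*|>R/\sqrt J)\le Ce^{-cR^2}$ for all $R>0$ and $J\ge1$.
\item[(ii)] If $O\subset\Psi$ is open and compatible and $\mathcal K\subset\Psi$ is compact, then for all $\delta\in(0,1]$ and $J\ge1$,
\[
\E\int_{\psi\in\mathcal K}\Pi\big(\{\psi':|\psi'-\psi|>\delta\}\mid x_{1:J}\big)\,\pi_J^O(\dd\psi,\dd x_{1:J})\le CJ^{D/2}e^{-cJ\delta^2}.
\]
\end{enumerate}
\end{lemma}

\subsection{Analysis of a single stage}

The central estimate says that one stage carries the posterior restricted to a chart close to the next posterior restricted to the same chart.

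\begin{proposition}\label{prop:stage}
Assume (C1)--(C4) and let $U$ be a compatible chart. For all integers $J/2\le J'\le J$ and $1\le t\le J^{1/4}$,
\[
\E\TV{\pi_{J'}^UP_J^t-\pi_J^U}\le Ct^{-c}.
\]
\end{proposition}

This is not a mixing statement: when $d<D$, the chain crosses a vanishing fraction of $U$ in $t$ steps. The proof cuts $\Lambda$ into cells of diameter $J^{-1/2}$, notes that the two posteriors give almost the same mass to each cell, and applies Lemma \ref{lem:key} in all cells at once.

The proposition also explains the schedule \eqref{eq:schedule}. The cap $J_k^{1/4}$ keeps the chain in the chart where the first stage left it. The growth of $t_k$ away from the last stage makes the errors summable, and it is affordable because earlier iterations are cheaper.

\section{Examples}\label{sec:examples}

Throughout this section the hyperprior is any distribution satisfying (C1).

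\subsection{Exponential families}

\begin{proposition}\label{prop:expfam}
Let $p_\psi(x)=\exp\{\eta(\psi)^\top S(x)-a(\eta(\psi))\}$, where $S$ is not almost everywhere confined to a hyperplane. Suppose that $\eta$ is an analytic embedding of $\Psi$ into the interior of the natural parameter space, that is, an analytic immersion which is a homeomorphism onto its image. Then (C2)--(C4) hold.
\end{proposition}

\begin{remark}
Sufficient statistics are not needed. Consider the Student location-scale family with fixed degrees of freedom. Its score is bounded, locally uniformly in $\psi$, which gives (C2). The map $\psi\mapsto(p_\psi(X\le0),p_\psi(X\le1))$ is a diffeomorphism onto an open set, which gives (C3). The density extends holomorphically to a complex neighbourhood of each $\psi$, where it is dominated by a multiple of $p_\psi$, which gives (C4).
\end{remark}

\subsection{Normal random effects}

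Let $X_j=\theta_j\sim N(\mu,\tau_1^{-1})$ and $\psi=(\mu,\tau_1)$. By Proposition \ref{prop:expfam}, Theorem \ref{thm:main} holds for every likelihood. This includes the logistic model with one binary observation per group, where $d\le1<D$.

Next let $Y_{j,i}\sim N(\theta_j,\tau_0^{-1})$ for $i=1,\dots,m$, with $\tau_0$ unknown. Then $X_j=(\theta_j,Y_j)$ follows an exponential family with
\[
S=\Big(\theta_j,\ \theta_j^2,\ \sum_i(Y_{j,i}-\theta_j)^2\Big),\qquad\eta=(\mu\tau_1,-\tau_1/2,-\tau_0/2).
\]
For $m=1$ we have $d\le2<D$. This is the model whose autocorrelation times are seen to diverge in \cite[Section 5.3.1]{AZ}, here with a proper prior.

In both unidentified examples, and for almost every $\psi^*$, case (ii) of Proposition \ref{prop:dichotomy} applies. The standard sampler needs at least order $J^2/\log J$ local updates from some warm start, while the doubling sampler needs $\sO(J)$ from any fixed point.

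\subsection{Finite mixtures and factor analysis}

Consider a mixture of a fixed number $q\ge2$ of components from a regular minimal exponential family with statistic $S_0$. Let $X_j=(z_j,Y_j)$, where $z_j$ is the label, so that $P_J$ is the sampler of Diebolt and Robert \cite{DR94}. The complete data form a minimal exponential family with statistics $\mathbf 1\{z=l\}$ for $l<q$ and $\mathbf 1\{z=l\}S_0(y)$ for $l\le q$. Its natural parameter is an analytic diffeomorphism of the weights and the component parameters. Theorem \ref{thm:main} therefore covers Gaussian mixtures with unknown means and covariances, Poisson mixtures and latent class models.

The guarantee is for the labelled posterior, and the prior need not be symmetric in the labels. Relabelling preserves the likelihood, so it changes the posterior mass of a small ball by at most a constant factor. Hence the posterior is inconsistent at almost every $\psi^*$, and the standard sampler again falls under case (ii).

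In factor analysis, $z_j\sim N(0,I)$ and $Y_j\mid z_j\sim N(Wz_j,\Sigma)$ with $\Sigma$ diagonal. The precision matrix of $X_j=(z_j,Y_j)$ is an analytic function of $(W,\Sigma)$ with a smooth left inverse. Theorem \ref{thm:main} thus applies with no constraint on the loadings $W$, although these are identified at best up to rotation.

\section{Future works}\label{sec:future}

The constants $J_0$ and $t_0$ come from martingale convergence and from ergodicity at a fixed sample size. They can be very large, and we have no control of their dependence on $D$. Quantitative versions for particular models would be useful for tuning. We also expect that, for finite fibres, the bound on $T$ in Theorem \ref{thm:main}(b) can be lowered to order $\log(1/\epsilon)$.

Theorem \ref{thm:main} makes no claim on its exceptional null set, nor under misspecification. In particular, it does not cover mixtures fitted with too many components. At such points the masses of separate regions may keep fluctuating as data arrive, and some reweighting may then be unavoidable.

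Finally, the results of Section \ref{sec:general} do not use independence across groups. This suggests extending Theorem \ref{thm:main} to hidden Markov and spatial models, with the observation window doubling at each stage.

\begin{appendices}

\section{Proofs}

We repeatedly use two properties of the functional $(p,q)\mapsto\int p^2/q$. It is jointly convex, and it does not increase when the same Markov kernel is applied to both arguments (data processing).

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
Write $r=r(B)$, and let $g'_\psi$ and $g'_B$ be the analogues of $g_\psi$ and $g_B$ for $Y'$. Put
\[
V=\frac{g'_\psi(Y')}{g'_B(Y')},\qquad W=\frac{p_B(x)}{p_\psi(x)}.
\]
Then $\nu(\dd\psi)=V\,\Pi^B(\dd\psi)$ and $\pi^B(\dd\psi\mid x)=W^{-1}\Pi^B(\dd\psi)$, so
\[
\nu(\dd\psi)\,\pi^B(\dd x)=VW\,\pi^B(\dd\psi,\dd x).
\]
Let $\Delta$ be the mass that the product measure on the left gives to $\{VW>A\}$. On that set we bound $|F-u|$ by one, and on its complement we apply the Cauchy--Schwarz inequality. This proves \eqref{eq:key}.

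To bound $\Delta$, let $\E_0$ denote expectation when $X\sim p_B$, $Y\sim f(\cdot\mid X)$ and, independently, $\psi\sim\Pi^B$. By convexity and data processing,
\[
\E_0W=\iint\frac{p_B^2}{p_\psi}\,\dd x\,\Pi^B(\dd\psi)\le e^r,\qquad
\E_0V^2=\iint\frac{(g'_\psi)^2}{g'_B}\,\dd y'\,\Pi^B(\dd\psi)\le e^r .
\]
Under $\E_0$, the density of $Y$ is $g_B$ and the law of $X$ given $Y$ is $\pi^B(\dd x)$. H\"older's inequality therefore gives
\[
\int\Delta\,g_B\,\dd y=\E_0\big[V\mathbf 1\{VW>A\}\big]\le A^{-1/3}\,\E_0\big[V^{4/3}W^{1/3}\big]\le A^{-1/3}(\E_0V^2)^{2/3}(\E_0W)^{1/3}\le e^rA^{-1/3}.
\]
Since $B$ is compatible, $\int g_{\psi^*}^2/g_B\le e^r$. Using $\Delta^2\le\Delta$ and Cauchy--Schwarz,
\[
\E\Delta\le\Big(\int\Delta\,g_B\Big)^{1/2}\Big(\int g_{\psi^*}^2/g_B\Big)^{1/2}\le e^rA^{-1/6}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:warm} and Corollary \ref{cor:warm}}\label{app:warm}

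Define $Gh(x)=\int h(\psi,x)\Pi(\dd\psi\mid x)$ and $Hh(\psi,x)=\int h(\psi,x')H_\psi(x,\dd x')$. Both are $\pi$-invariant Markov operators, and $P=HG$. Let $\|\cdot\|$ be the norm of $L^2(\pi)$.

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Work on the event where \eqref{eq:inner} holds. Fix $h$ with values in $[0,1]$, and let $h_s=P^sh$ and $u_s=Gh_s$. We have $\|u_s\|^2-\|Hu_s\|^2\le\|h_s\|^2-\|h_{s+1}\|^2$, and the right-hand sides sum to at most one. Hence, for some $s<t$, the function $u=u_s$ satisfies $\|u\|^2-\|Hu\|^2\le1/t$.

This difference is the $\pi$-average over $\psi$ of the nonnegative quantity $\mathrm{Var}_{\pi(\cdot\mid\psi)}(u)-\mathrm{Var}_{\pi(\cdot\mid\psi)}(H_\psi u)$. With $F(\psi)=\int u(x)\pi(\dd x\mid\psi)$, condition \eqref{eq:inner} thus yields
\[
\pi(B)\int(F-u)^2\,\dd\pi^B\le\tau/t .
\]
Apply Lemma \ref{lem:key} with $Y'=Y$, and put $m=\pi^B(F)$. By Jensen's inequality, $\pi^B(|u-m|)$ is at most the left-hand side of \eqref{eq:key}. Therefore
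\[
\pi(|u-m|)\le\pi(B^c)+\Delta+(A\tau/t)^{1/2}.
\]
The function $h_t$ is obtained from $u$ by applying $\pi$-invariant Markov operators, so $\pi(|h_t-m|)\le\pi(|u-m|)$. For $\mu\in\sN(\pi,M)$ we have $|\dd\mu/\dd\pi-1|\le M$, and so
\[
|\mu P^t(h)-\pi(h)|=|(\mu-\pi)(h_t-m)|\le M\left\{\pi(B^c)+\Delta+(A\tau/t)^{1/2}\right\}.
\]
The right-hand side does not depend on $h$ or $\mu$. Take $A=(t/\tau)^{3/4}$ and then expectations, bounding the distance by one where \eqref{eq:inner} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:warm}]
Given $\delta$, take $t=\lceil C\tau_n\rceil$ with $C$ so large that $2e^{r(B_n)}C^{-1/8}\le\delta$ for large $n$. By Theorem \ref{thm:warm} and Markov's inequality, the probability that $t^{(n)}_{mix}(\epsilon,M)>t$ has upper limit at most $2M\delta/\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:charts}}

\begin{proof}[Proof of (i)]
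Fix a connected component of $\Psi$ and let $d$ be the maximum of $d(\psi)$ on it. At a point where the maximum is attained, choose bounded $b_1,\dots,b_d$ such that the functions $\varphi_l(\psi)=Q_\psi(b_l)$ have independent gradients. Some $d\times d$ minor of their Jacobian is then an analytic function that is not identically zero, and its zero set is null. Hence $\{\psi:d(\psi)=d\}$ is open and has full measure in the component. For $d=0$ this is trivial.

Near any point of this set, choose $\varphi$ as above and complete it with $D-d$ linear functions $\lambda$ to a local diffeomorphism. By maximality of $d$, each gradient $\nabla Q_\psi(b)$ lies in the span of the $\nabla\varphi_l$. So $Q_\psi(b)$ has zero derivative in $\lambda$ for every bounded $b$, and every small enough coordinate box is a chart. In particular, this applies to any point with $d(\psi)=D$.

Countably many charts $V_1,V_2,\dots$ thus cover $\Psi$ up to a null set, and their boundaries are null. Each open set $V_n\setminus(\bar V_1\cup\dots\cup\bar V_{n-1})$ is, up to a null set, a countable disjoint union of open dyadic cubes in the coordinates of $V_n$. These cubes are the required charts.
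\end{proof}

\begin{proof}[Proof of (ii)]
Draw $\psi^*\sim\Pi$ and then the infinite sequence of data. Let $\pi_\infty$ be the conditional law of $\psi^*$ given the whole sequence. We apply martingale convergence to the indicators of the $U_i$ and to a countable convergence-determining class of bounded continuous functions. This gives both stated convergences almost surely. Since $\Pi(\bigcup_iU_i)=1$, also $\pi_\infty(\bigcup_iU_i)=1$ almost surely.

Let $\psi'$ be drawn from $\pi_\infty$, independently of $\psi^*$ given the data. Then $(\psi',Y_{1:\infty})$ has the same law as $(\psi^*,Y_{1:\infty})$. By the law of large numbers on a countable generating algebra, $Q_{\psi'}$ and $Q_{\psi^*}$ both coincide with the limiting empirical frequencies. Thus $\pi_\infty$ is almost surely carried by the fibre of $\psi^*$. Being the conditional law of $\psi^*$, it almost surely equals $\delta_{\psi^*}$ on the event that it is a point mass.

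By Fubini's theorem and (C1), all these statements hold almost surely for Lebesgue-almost every fixed $\psi^*$. For fixed $\psi^*$, the limit $\pi_\infty$ is invariant under finite permutations of the i.i.d.\ data. It is therefore non-random, by the Hewitt--Savage zero-one law.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contraction}}

We first record a standard testing bound.

\begin{lemma}\label{lem:test}
Let $(q_\psi)$ be positive densities, let $\Pi'$ be a prior, and let $Z_1,\dots,Z_J$ be i.i.d.\ from $q_{\psi_0}$. Let $b$ be a bounded vector-valued function and put $m(\psi)=|q_\psi(b)-q_{\psi_0}(b)|$. Suppose that $(\int q_{\psi_0}^2/q_\psi)^J\le L'$ for all $\psi$ in a set $N$ with $\Pi'(N)>0$. Then, for all $v,s>0$,
\[
\E\,\Pi'(m>v\mid Z_{1:J})\le Ce^{-cJv^2}+\frac{L'}s+\frac{Cs}{\Pi'(N)}\int_{m>v}e^{-cJm^2}\,\dd\Pi',
\]
where $C$ and $c$ depend only on $b$.
\end{lemma}

\begin{proof}
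Let $\ell_\psi=\prod_jq_\psi(Z_j)/q_{\psi_0}(Z_j)$, and let $\Omega$ be the event that the sample mean of $b$ is within $v/2$ of $q_{\psi_0}(b)$. By Hoeffding's inequality, $\Omega^c$ has probability at most $Ce^{-cJv^2}$, and $\E[\ell_\psi\mathbf 1_\Omega]\le Ce^{-cJm(\psi)^2}$ whenever $m(\psi)>v$.

By Jensen's inequality, $\Pi'(N)/\int_N\ell_\psi\,\dd\Pi'$ has mean at most $L'$. It therefore exceeds $s$ with probability at most $L'/s$. When it does not, and $\Omega$ holds, the posterior probability of $\{m>v\}$ is at most $s\,\Pi'(N)^{-1}\int_{m>v}\ell_\psi\mathbf 1_\Omega\,\dd\Pi'$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contraction}(i)]
There is nothing to prove if $d=0$. Otherwise apply Lemma \ref{lem:test} to the observed data, with $\Pi'=\Pi^U$ and with the function $b$ of the chart, so that $m=|\varphi-\varphi^*|$ on $U$. Take $v=R/\sqrt J$ and $N=\{\psi\in U:m\le J^{-1/2}\}$.

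The point $(\varphi^*,\lambda)$ has observed law $Q_{\psi^*}$ for every $\lambda$. Comparing it with $(\varphi,\lambda)$, through data processing and (C2), shows that $L'$ can be taken independent of $J$. Moreover $\Pi^U(N)\ge cJ^{-d/2}$, and the integral in Lemma \ref{lem:test} is at most $CJ^{-d/2}e^{-c'R^2}$ for some $c'>0$. The choice $s=e^{c'R^2/2}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contraction}(ii)]
Apply Lemma \ref{lem:test} to complete data generated at $\psi_0=\psi\in\mathcal K$, with $\Pi'=\Pi$ and with $b$ from (C3). Take $v$ to be a small multiple of $\delta$, so that $|\psi'-\psi|>\delta$ implies $m(\psi')>v$. Take $N$ to be the ball around $\psi$ of radius $c_0J^{-1/2}$. For small $c_0$, (C1), (C2) and compactness give $L'\le C$ and $\Pi(N)\ge cJ^{-D/2}$, uniformly on $\mathcal K$. With $s=e^{cJv^2/2}$, where $c$ is the constant of Lemma \ref{lem:test}, we obtain
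\[
\sup_{\psi\in\mathcal K}\int\Pi\big(\{\psi':|\psi'-\psi|>\delta\}\mid x_{1:J}\big)\prod_jp_\psi(x_j)\,\dd x_{1:J}\le CJ^{D/2}e^{-cJ\delta^2}.
\]

Let $\xi(Y_{1:J})\in[0,1]$ be the integral in the statement, and let $g_\psi$ and $g_O$ now refer to $J$ groups. Averaging the last display over $\psi\sim\Pi^O$ gives $\int\xi\,g_O\le CJ^{D/2}e^{-cJ\delta^2}$.

Let $N'\subset O$ be a ball of radius $c_0J^{-1/2}$ around a point of the fibre of $\psi^*$, with $c_0$ reduced if needed. Then $g_O\ge\Pi^O(N')g_{N'}$, and hence $\int g_{\psi^*}^2/g_O\le CJ^{D/2}$. The claim follows from $\E\xi\le(\int\xi\,g_O)^{1/2}(\int g_{\psi^*}^2/g_O)^{1/2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stage}}

\begin{proof}
Write $x=x_{1:J}$. Since $\pi_J^U$ is carried by $\{\psi\in U\}$, the distance to be bounded is the supremum of $\pi_J^U(h)-\pi_{J'}^U(P_J^th)$ over functions $h(\psi,x)\in[0,1]$ that vanish for $\psi\notin U$. Fix such an $h$ and let $F=P_J^th$, which depends only on $\psi$. Then
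\begin{equation}\label{eq:split}
\pi_J^U(h)-\pi_{J'}^U(F)\le\TV{\pi_J^UP_J^t-\pi_J^U}+\big|\pi_J^U(F)-\pi_{J'}^U(F)\big| .
\end{equation}
We bound both terms by quantities that do not depend on $h$.

\emph{Step 1: the chain rarely leaves $U$.} The update of $x$ preserves $\pi_J^U$. The update of $\psi$ would preserve it if $\Pi(\cdot\mid x)$ were conditioned on $U$, and this conditioning changes $\Pi(\cdot\mid x)$ by $\Pi(U^c\mid x)$ in total variation. Hence, with $\delta=J^{-1/3}$,
\begin{align*}
\TV{\pi_J^UP_J-\pi_J^U}&\le\int\Pi(U^c\mid x)\,\pi_J^U(\dd x)\\
&\le\pi_J^U\big(\operatorname{dist}(\psi,U^c)\le\delta\big)+\int\Pi\big(\{\psi':|\psi'-\psi|>\delta\}\mid x\big)\,\pi_J^U(\dd\psi,\dd x).
\end{align*}
The last integral has mean at most $CJ^{D/2}e^{-cJ^{1/3}}$, by Lemma \ref{lem:contraction}(ii) with $O=U$ and $\mathcal K=\bar U$.

If $\psi\in U$ is within $\delta$ of $U^c$, then $\varphi$ is within $C\delta$ of $\partial I$ or $\lambda$ is within $C\delta$ of $\partial\Lambda$. Since $\varphi^*$ is interior to $I$, the first event has expected posterior probability at most $Ce^{-cJ}$ by Lemma \ref{lem:contraction}(i). The second has posterior probability at most $C\delta$ by \eqref{eq:transparent}. Summing over $t$ steps and using $J\ge t^4$,
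\begin{equation}\label{eq:leak}
\E\TV{\pi_J^UP_J^t-\pi_J^U}\le CtJ^{-1/3}\le Ct^{-1/3}.
\end{equation}

\emph{Step 2: $F$ is close to a function of $x$.} For the exact sampler, the operators $G$ and $H$ of Appendix \ref{app:warm} are the orthogonal projections of $L^2(\pi_J)$ onto functions of $x$ and of $\psi$, respectively. The operator $\mathcal S=GHG$ is self-adjoint with spectrum in $[0,1]$. Put $u=GP_J^{t-1}h=\mathcal S^{t-1}Gh$. Then $u$ takes values in $[0,1]$ and $F=Hu$. Since $s^{2t-2}(1-s)\le1/t$ on $[0,1]$,
\[
\|u-F\|^2=\langle u,(\mathrm{Id}-\mathcal S)u\rangle\le\|h\|^2/t\le\pi_J(U)/t .
\]
It follows that
\begin{equation}\label{eq:energy}
\int(F-u)^2\,\dd\pi_J^U\le1/t .
\end{equation}

\emph{Step 3: the two posteriors give similar masses to small cells.} Fix $R\ge1$ and let $\Gamma=\{\varphi\in I:|\varphi-\varphi^*|\le R/\sqrt J\}$. Partition $\Lambda$ into finitely many boxes $\Lambda_z$ of diameter at most $J^{-1/2}$, with a single cell if $d=D$. Let $B_z\subset U$ correspond to $\Gamma\times\Lambda_z$, and define
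\[
a_z=\int_{\Lambda_z}\rho(\lambda\mid\varphi^*)\,\dd\lambda,\qquad\zeta=\pi_J^U(\varphi\notin\Gamma)+\pi_{J'}^U(\varphi\notin\Gamma).
\]
The $a_z$ are non-random and sum to one. By Lemma \ref{lem:contraction}(i) and $J'\ge J/2$, we have $\E\zeta\le Ce^{-cR^2}$. By \eqref{eq:transparent} and the properties of $\rho$, for $n\in\{J',J\}$,
\[
\sum_z|\pi_n^U(B_z)-a_z|\le\pi_n^U(\varphi\notin\Gamma)+CR/\sqrt J,\qquad\pi_n^U(B_z)\le Ca_z .
\]
Splitting both integrals of $F$ over the cells now gives
\begin{equation}\label{eq:cells}
\big|\pi_J^U(F)-\pi_{J'}^U(F)\big|\le2\zeta+\frac{CR}{\sqrt J}+\sum_z\pi_J^U(B_z)\,\big|\pi_J^{B_z}(F)-\pi_{J'}^{B_z}(F)\big| .
\end{equation}

\emph{Step 4: comparison within each cell.} Each $B_z$ is compatible, because it contains points with $\varphi=\varphi^*$. Its Euclidean diameter is at most $CR/\sqrt J$. By (C2), its R\'enyi diameter in the model with $J$ groups is at most $C_1R^2$, with $C_1$ independent of $z$, $R$ and $J$.

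Apply Lemma \ref{lem:key} with $B=B_z$, $Y=Y_{1:J}$ and $Y'=Y_{1:J'}$. Since $F$ is the conditional mean of $u$ given $\psi$, we have $\pi_J^{B_z}(F)=\pi_J^{B_z}(u)$. Therefore
\[
\big|\pi_J^{B_z}(F)-\pi_{J'}^{B_z}(F)\big|\le\Delta_z+\Big(A\int(F-u)^2\,\dd\pi_J^{B_z}\Big)^{1/2},\qquad\E\Delta_z\le e^{C_1R^2}A^{-1/6},
\]
where $\Delta_z$ does not depend on $h$. By Cauchy--Schwarz and \eqref{eq:energy}, the sum in \eqref{eq:cells} is at most $C\sum_za_z\Delta_z+(A/t)^{1/2}$.

Take the supremum over $h$ in \eqref{eq:split} and then expectations. Together with \eqref{eq:leak}, this gives
\[
\E\TV{\pi_{J'}^UP_J^t-\pi_J^U}\le C\Big\{t^{-1/3}+e^{-cR^2}+\frac R{\sqrt J}+e^{C_1R^2}A^{-1/6}+(A/t)^{1/2}\Big\}.
\]
Choose $A=t^{3/4}$ and $R^2=1+(\log t)/(16C_1)$. Since $J\ge t^4$, each term is at most a constant times a negative power of $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

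\begin{proof}
For the cost, note that $J_{K-1-l}\le2^{-l}J$ for $0\le l<K$. Hence
\[
\sum_{k=1}^Kt_kJ_k\le T\sqrt J\sum_{k=1}^K\sqrt{J_k}\le TJ\Big(1+\sum_{l\ge0}2^{-l/2}\Big)\le5TJ .
\]

Call $\psi^*$ \emph{generic} if there are at most countably many disjoint compatible charts $U_i$, and numbers $w_i$ summing to one, such that $\pi_J(U_i)\to w_i$ in probability. Almost every $\psi^*$ is generic: in Lemma \ref{lem:charts}, keep the charts with $w_i=\pi_\infty(U_i)>0$, each of which meets the fibre. Every $\psi^*$ as in (a) is also generic, with a single chart around $\psi^*$. We prove \eqref{eq:main} for generic $\psi^*$.

\emph{The stages $k\ge1$.} Let $\mathcal R=P_{J_1}^{t_1}\cdots P_{J_K}^{t_K}$, which is the identity if $K=0$. The schedule satisfies $J_k/2\le J_{k-1}\le J_k$ and $1\le t_k\le J_k^{1/4}$. Markov kernels contract total variation, so Proposition \ref{prop:stage} and the triangle inequality give, for each chart,
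\[
\E\TV{\pi_{J_0}^{U_i}\mathcal R-\pi_J^{U_i}}\le C\sum_{k=1}^Kt_k^{-c}\le C\sum_{k=1}^K\Big\{J_k^{-c/4}+T^{-c}(J_k/J)^{c/2}\Big\}\le C_i\big(J_0^{-c_i}+T^{-c_i}\big).
\]
Here $C_i$ and $c_i>0$ do not depend on $J$, $J_0$ or $T$.

For every $N$ we have $\pi_{J_0}\mathcal R\ge\sum_{i\le N}\pi_{J_0}(U_i)\,\pi_{J_0}^{U_i}\mathcal R$. Testing against functions with values in $[0,1]$ yields
\[
\TV{\pi_{J_0}\mathcal R-\pi_J}\le\sum_{i\le N}\TV{\pi_{J_0}^{U_i}\mathcal R-\pi_J^{U_i}}+\sum_{i\le N}|\pi_{J_0}(U_i)-\pi_J(U_i)|+1-\sum_{i\le N}\pi_J(U_i).
\]
Consequently $e(J_0,T)=\sup_{J\ge J_0}\E\TV{\pi_{J_0}\mathcal R-\pi_J}$ satisfies
\begin{equation}\label{eq:final}
e(J_0,T)\le\sum_{i\le N}C_i\big(J_0^{-c_i}+T^{-c_i}\big)+3\sum_{i\le N}\sup_{n\ge J_0}\E|\pi_n(U_i)-w_i|+\sum_{i>N}w_i .
\end{equation}
Letting first $J_0,T\to\infty$ and then $N\to\infty$ shows that $e(J_0,T)\to0$. Fix $J_0$ and $T$ with $e(J_0,T)\le\epsilon/2$.

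\emph{The stage $k=0$.} For almost all data, the $\psi$-chain of $P_{J_0}$ has a strictly positive transition density with respect to $\Pi$, and $\Pi$ is equivalent to its stationary law. The chain is therefore irreducible and aperiodic. Such a chain converges in total variation from almost every starting point with respect to its stationary law \cite[Theorem 4]{RR04}. It also converges from $\psi^{(0)}$, since its law after one step is absolutely continuous, and the joint law of $(\psi,X_{1:J_0})$ follows one iteration later. By dominated convergence, some $t_0$ satisfies
\[
\E\TV{\delta_{\psi^{(0)}}P_{J_0}^{t_0}-\pi_{J_0}}\le\epsilon/2 .
\]
As $\mu_J=\delta_{\psi^{(0)}}P_{J_0}^{t_0}\mathcal R$, this proves \eqref{eq:main} and (a).

In the situations of (b) there are finitely many charts $U_i$, because they are disjoint and each meets the fibre, or because there is only one. We can then use all of them in \eqref{eq:final}, whatever $\epsilon$ is. Choosing $T$ as the smallest integer with $\sum_iC_iT^{-c_i}\le\epsilon/4$, and then $J_0$ large, gives (b).

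For (c), the function $e(J_0,T)$ of $\psi^*$ is bounded by one and tends to zero $\Pi$-almost everywhere. Its $\Pi$-average therefore tends to zero. With $J_0$ fixed, the same holds for the error of stage $0$ as $t_0\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dichotomy}}

\begin{proof}
Take $\psi^*$ as in Lemma \ref{lem:charts}(ii).

(i) Here $\pi_\infty=\delta_{\psi^*}$, so $\psi^*$ lies in a chart $U$ with $\pi_J(U)\to1$. If this chart had $d<D$, then $\lambda$ would have a uniformly bounded density under $\pi_J^U$ by \eqref{eq:transparent}, which contradicts consistency. Hence $d=D$. The sets $B_J=\{\psi\in U:|\varphi-\varphi^*|\le R/\sqrt J\}$ then satisfy $r(B_J)\le CR^2$. By Lemma \ref{lem:contraction}(i), $\limsup_J\E\,\pi_J(B_J^c)\le Ce^{-cR^2}$. Corollary \ref{cor:warm} applies with $\tau_J=1$.

(ii) Here $\pi_\infty$ is not a point mass. Choose a Lipschitz function $F:\Psi\to[0,1]$ with compact support $\mathcal K$ and $v=\mathrm{Var}_{\pi_\infty}(F)>0$. On functions of $\psi$, the kernel $P_J$ acts as $HGH$, which is self-adjoint with spectrum in $[0,1]$. Thus $\langle F,(\mathrm{Id}-P_J^t)F\rangle\le t\,\mathcal E_J$, where
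\[
\mathcal E_J=\langle F,(\mathrm{Id}-P_J)F\rangle=\frac12\iint\{F(\psi)-F(\psi')\}^2\,\Pi(\dd\psi'\mid x)\,\pi_J(\dd\psi,\dd x).
\]
By symmetry in $(\psi,\psi')$, this is at most the same integral over $\psi\in\mathcal K$ without the factor $1/2$. Split it according to whether $|\psi-\psi'|\le\delta$, where $\delta^2$ is a large multiple of $(\log J)/J$. Lemma \ref{lem:contraction}(ii) with $O=\Psi$ and Markov's inequality show that $\mathcal E_J\le C(\log J)/J$ with probability tending to one.

With probability tending to one, we also have $\mathrm{Var}_{\pi_J}(F)\ge3v/4$, and the law $\mu=F\pi_J/\pi_J(F)$ is $M$-warm for $M=2/\pi_\infty(F)$. On these events,
\[
\mu P_J^t(F)-\pi_J(F)\ge\frac{\mathrm{Var}_{\pi_J}(F)-t\,\mathcal E_J}{\pi_J(F)}\ge\frac v2\qquad\text{for all }t\le cJ/\log J,
\]
provided $c$ is small enough. The claim holds with $\epsilon=v/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:expfam}}

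\begin{proof}
Laplace transforms are analytic in the interior of their domain, which gives (C4). For nearby $\eta$ and $\eta'$,
\[
\log\int p_\eta^2/p_{\eta'}=a(2\eta-\eta')-2a(\eta)+a(\eta')\le C|\eta-\eta'|^2,
\]
which gives (C2).

For (C3), let $e$ be a unit vector. The support of the law of $S$ contains points $s_1,s_2$ with $e^\top(s_2-s_1)>0$. Hence there are balls $O_1,O_2$ around them and $\gamma>0$ such that $e'^\top(y_2-y_1)\ge\gamma$ for all $y_i\in O_i$ and all unit vectors $e'$ near $e$. By compactness of the sphere, finitely many such pairs, with a common $\gamma$, serve all directions. Let $b$ be the vector of indicators of the corresponding events $\{S\in O_i\}$.

Take $\psi\in\mathcal K$ and $\psi'\ne\psi$, put $v=\eta(\psi')-\eta(\psi)$, and select the pair for the direction of $v$. Let $\alpha_i$ and $\alpha_i'$ be the probabilities of $\{S\in O_i\}$ under $\psi$ and $\psi'$. The likelihood ratio is proportional to $e^{v^\top S}$, so
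\[
\log(\alpha_2'/\alpha_2)-\log(\alpha_1'/\alpha_1)\ge\gamma|v| .
\]
On $\mathcal K$ we have $\alpha_i\ge c_0>0$. If $\omega=\max_i|\alpha_i'-\alpha_i|\le c_0/2$, the left-hand side is at most $4\omega/c_0$. In all cases, therefore, $\omega\ge c\min\{|v|,1\}$.

It remains to show that $|v|\ge c\min\{|\psi-\psi'|,1\}$. Otherwise there would be $\psi_n\to\psi$ in $\mathcal K$ and $\psi_n'\ne\psi_n$ with $|\eta(\psi_n')-\eta(\psi_n)|=o(\min\{|\psi_n-\psi_n'|,1\})$. Since $\eta$ is a homeomorphism onto its image, $\psi_n'\to\psi$. This contradicts the injectivity of the differential of $\eta$ at $\psi$.
\end{proof}

\end{appendices}

\end{document}
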